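# THE LIMITS OF DYNAMIC SCALING IN FACTORIZATION-FREE LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider systems $Ax\ge 0$ with at most $N$ rows and columns in all, for which some unknown scaling of the columns by factors in $[1,W]$ makes the positive entries of each row outweigh the negative ones by a factor $K\ge 2$. We ask how many products with $A$, $|A|$ and their transposes are needed to find a positive solution. For $(K\log N)^{560}\le W\le \exp\sqrt{\log N}$, the worst-case number is $W^{\Theta(\gamma)}$, where $\gamma=\log\log N/\log(K\log N)$. For fixed $K$ and $W=N$ it is at least a power of $N$, even if a constant relative infeasibility is accepted. The lower bounds hold for randomized methods in exact arithmetic. Hence no scaling rule based on such products can compete with the best scaling up to polylogarithmic factors. We also prove a polynomial lower bound for methods which sweep the rows with $N^{3/2}$ bits of memory, and we exclude deterministic parallel algorithms of polylogarithmic depth unless PSPACE = EXP.

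**Keywords:** Linear programming, diagonal scaling, first order methods, oracle complexity, parallel computation.

**AMS Classification numbers:** 90C05, 90C60, 68Q17.

## 1. Introduction

Iusem and Kallio [9] derived from their saddle point algorithm an interior point method for the problem

$$\min c^tx\quad\text{s.t.}\quad Ax\ge b,\ x\ge 0. \tag{1}$$

Its iterations consist of matrix-vector products and vector operations, and they proposed it for massively parallel machines. In their experiments the method depended heavily on scaling: without it, five of twelve small problems remained unsolved after a million iterations. They therefore rescaled rows and columns at every iteration, using the vectors

$$\epsilon=|A|x,\qquad \delta=|A|^ty, \tag{2}$$

where $y$ is the dual iterate and $|A|=(|a_{ij}|)$. They measured primal infeasibility by

$$e_P(x)=\max_i\ \frac{\max\{0,(b-Ax)_i\}}{|b_i|+(|A|x)_i}, \tag{3}$$

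and they expected substantial gains from better scaling rules.

This raises the question of how good a scaling rule can be. If a problem is easy in suitable units, can a factorization-free method solve it almost as fast without being told the units?

There are reasons to hope so. Interior point methods which solve linear systems can be made invariant under scaling (see [5]). For packing and covering problems, whose data are nonnegative, Luby and Nisan [12] and Young [18], [19] reach any fixed relative accuracy in polylogarithmically many parallel iterations, whatever the magnitudes of the entries. The number of matrix-vector products for pure packing and covering is now known almost exactly [6]. For data of both signs, diagonal scaling is a standard part of first order codes [1], and the asymptotic convergence theory of multiplicative methods has advanced [14], but these works do not answer the question.

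We show that the answer is negative, and we determine the cost of not knowing the units. It is convenient to absorb $-b$ into $A$ as a column with variable $x_0$, and to write $A=A^+-A^-$, where $A^\pm=(|A|\pm A)/2$. Suppose that $A$ has at most $N$ rows and columns in all, and that

$$A^+x^*\ge K A^-x^*\quad\text{for some } x^* \text{ with entries in } [1,W]. \tag{4}$$

Once the columns are scaled by $x^*$, the vector of ones solves $Ax\ge0$ with a wide margin. The only difficulty of such a system is thus its scaling. Let $Q(N,K,W)$ be the number of products with $A$, $|A|$ and their transposes needed to find a positive solution. Our main result is that

$$\log Q(N,K,W)=\Theta\!\left(\frac{\log W\,\log\log N}{\log (K\log N)}\right) \tag{5}$$

whenever $K\ge2$ and $(K\log N)^{560}\le W\le\exp\sqrt{\log N}$.

In this range there are two regimes. If $K$ is at most polylogarithmic in $N$, every method needs $W^{\Omega(1)}$ products, while $W^{O(1)}$ suffice with no column scaling at all. For larger $K$ the exponent decreases, and its optimal order is attained by a new method, which updates scale factors on nested time scales. The lower bound extends beyond the range of (5): for each fixed $K\ge 2$ it gives $Q(N,K,N)\ge N^{\Omega(1)}$.

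Known lower bounds for first order methods, such as [15], grow as the required accuracy increases. The P-completeness of approximate linear programming [16] concerns the objective value at exactly feasible points. To our knowledge, neither kind of result covers systems which satisfy (4) with constant $K$ and polynomial $W$.

The obstacle is that such systems tolerate a constant relative error in each row. A long chain of deductions, which is the usual source of sequential hardness, loses a constant factor at each link. We arrange the deductions in a shallow tree of triangle inequalities, and pass only polynomial hashes of the intermediate states through the tree.

Several ideas are borrowed. Bisection of an algebraically encoded computation is due to Feige and Kilian [7], and was developed by Kol and Raz [10]. Our Theorem 4 is a counterpart for linear inequalities of their results on refereed games, and it uses the arithmetization of [8]. Chains of hidden pointers appear in [3], uncovering a random instance round by round goes back to [13], and likelihood ratios for adaptive products with Gaussian matrices are used in [17]. Multiplicative growth of tentative values, as in our upper bound, comes from [12] and [18].

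Section 2 fixes the model. Section 3 presents the scaling method, and Section 4 the tree of inequalities. The lower bound and (5) are proved in Section 5. Section 6 treats methods with other kinds of access to the matrix, and Section 7 returns to problem (1).

## 2. Margins and product methods

Logarithms are natural, $N\ge3$, and $\mathbf 1$ denotes a vector of ones. Inequalities between vectors are componentwise. We write $u_U$ for the vector which agrees with $u$ on the index set $U$ and vanishes elsewhere. Columns are numbered from $0$.

Let $\mathcal A(N,K,W)$ be the class of matrices $A\in\mathbf R^{m\times n}$ with $m+n\le N$ which satisfy (4). A *solution* for $A$ is a vector $x>0$ with $Ax\ge0$. A *$K$-approximate solution* is a vector $x\ge0$ with $x_0>0$ and $A^-x\le KA^+x$. With $\rho=(K-1)/(K+1)$ we have

$$A^+x\ge KA^-x\iff Ax\ge\rho|A|x,\qquad A^-x\le KA^+x\iff -Ax\le\rho|A|x. \tag{6}$$

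**Definition:** A *product method* is given $N,K,W$ and the sign pattern of $A$. At each step it chooses a vector and receives its exact product with one of $A$, $A^t$, $|A|$, $|A|^t$. Its choices and its output are arbitrary Borel functions of the earlier answers and of a random seed. $Q(N,K,W)$ is the least $R$ such that some product method with at most $R$ products finds a solution with probability at least $2/3$, for every $A\in\mathcal A(N,K,W)$.

A product with $A^+$ or $A^-$ costs two steps. A product with any diagonal rescaling of $A$ costs one, so the method may change its scaling at every step. We first record what the standard multiplicative weights argument [2] gives without column scaling.

**Proposition 1.** *If $K\ge2$, then $Q(N,K,W)=O(W^2\log N)$.*

**Proof:** Discard zero rows and normalize so that $|A|\mathbf 1=\mathbf 1$. Put $\mu=1/(3W)$. By (6), the vector $x^*/W\in[0,1]^n$ satisfies $Ax^*/W\ge\mu\mathbf 1$.

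Start at $x=\mathbf 1$. At each step set $y_i=\exp(-\mu(Ax)_i/2)$, and add to $x$ the indicator vector $\xi$ of $\{j:(A^ty)_j>0\}$. Then $y^tA\xi\ge\mu\sum_i y_i$ and $|(A\xi)_i|\le1$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, the sum $\sum_i y_i$ is multiplied by at most $1-\mu^2/4$. It is initially at most $2m$, so it falls below $1$ within $O(W^2\log N)$ steps. At that point $Ax>0$. □

## 3. A scaling method with nested time scales

In this section we assume that $A\in\mathcal A(N,K,W)$ and

$$(301\log N)^{16}\le K\le W\le N. \tag{7}$$

By (4), a row without positive entries is zero. We discard such rows and normalize so that $A^+\mathbf 1=\mathbf 1$. Then $A^-\mathbf 1\le A^-x^*\le W\mathbf 1$, and all row and column sums of $A^+$ and $A^-$ are at most $N^2$. Define

$$h=\left\lceil\frac{8\log W}{\log K}\right\rceil,\quad H=2h+1,\quad L=\left\lceil\frac{300\log N}{\log K}\right\rceil,\quad \Gamma=K^{1/16},\quad \tau=L^{-H},\quad\theta=\frac{\tau}{2N^2}.$$

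By (7), $2\le L\le\Gamma$ and $W^8\le K^h\le N^9$. It follows that

$$\frac{(2\Gamma)^{2h}N^4}{\theta^2}=4N^8L^{2H}(2\Gamma)^{2h}\le N^8\,\Gamma^{8h+4}\le N^{17}\le\Gamma^{L-1}. \tag{8}$$

The method works with layers $1,\dots,H$. Vectors of odd layers are dual, and are indexed by rows. Vectors of even layers are primal, and are indexed by columns. Put $E_k=A^+$ for odd $k$ and $E_k=(A^-)^t$ for even $k$. Put $\theta_k=\theta$ for $k<H$, and $\theta_H=\tau$.

The procedure COVER$(k,b,u)$ receives a demand $b\ge0$ and scale factors $u>0$ in layer $k$. It tries to meet the demand with a vector of layer $k+1$, and it returns nonnegative vectors $z^k,\dots,z^H$. By convention $z^{H+1}=0$.

**Step 0: Initialization.** Let $U=\{j:b_j>\theta_k\}$. If $k=H$, go to Step 4. Otherwise set $z^{k+1},\dots,z^H$ to zero, and let $v=(\theta/N^2)\mathbf 1$ in layer $k+1$.

**Step 1: Inner call.** Let $(\hat z^{k+1},\dots,\hat z^H)$ be the output of COVER$(k+1,E_k^tu_U,v)$.

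**Step 2: Accumulation.** Add $\hat z^r$ to $z^r$ for all $r>k$. Remove from $U$ every $j$ with $(E_kz^{k+1})_j\ge b_j$.

**Step 3: Rescaling.** Multiply $v_i$ by $\Gamma$ for every $i$ with $\hat z_i^{k+1}>0$. If Step 1 has been executed fewer than $L$ times, return to it.

**Step 4: Output.** Set $z^k=u_U$ and return $(z^k,\dots,z^H)$.

**Proposition 2.** *Suppose that $b^tu\le(2\Gamma)^{k-1}\mu$, where $\mu\le N^2$. Then the output of COVER$(k,b,u)$ has the following properties:*

i) *if $z_j^k=0$, then $b_j\le(E_kz^{k+1})_j+\theta_k$;*

ii) $E_{r-1}^tz^{r-1}\le E_rz^{r+1}+L^{r-k-1}\theta_r\mathbf 1$ *for* $k<r\le H$;

iii) $\mathbf 1^tz^H\le L^{H-k}(2\Gamma)^{2h}\mu/\tau$.

**Proof:** Item (i) follows from the way $U$ is defined and updated. We prove the other items by downward induction on $k$. For $k=H$, item (ii) is void, and (iii) holds because $\tau\mathbf 1^tu_U\le b^tu$.

Let $k<H$. An inner call returns $\hat z_i^{k+1}\in\{0,v_i\}$. Hence $v\le(\theta/N^2)\mathbf 1+\Gamma z^{k+1}$ at each execution of Step 1. For $j\in U$ this gives $(E_kv)_j\le\theta+\Gamma b_j\le2\Gamma b_j$. Therefore

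$$(E_k^tu_U)^tv\le2\Gamma\,b^tu\le(2\Gamma)^k\mu, \tag{9}$$

and the induction hypothesis applies to all $L$ inner calls. Adding their inequalities yields (iii), and also (ii) for $r>k+1$.

It remains to prove (ii) for $r=k+1$. Fix an index $i$ of layer $k+1$. If an inner call returns $\hat z_i^{k+1}>0$, then its demand at $i$ exceeds $\theta$, and (9) gives $v_i<(2\Gamma)^{2h}N^2/\theta$. If this happened in all $L$ calls, the last one would have $v_i=\Gamma^{L-1}\theta/N^2$, contradicting (8).

So some inner call returns $\hat z_i^{k+1}=0$. Since $U$ only shrinks, its demand at $i$ is at least $(E_k^tz^k)_i$. Item (i) for that call gives

$$(E_k^tz^k)_i\le(E_{k+1}\hat z^{k+2})_i+\theta_{k+1}\le(E_{k+1}z^{k+2})_i+\theta_{k+1}.\qquad\square$$

The full method starts with $x=\mathbf 1$ and with $I$ equal to the set of all rows, and makes $L$ passes. In each pass it calls COVER$(1,W\mathbf 1_I,\mathbf 1)$, adds $z^2+z^4+\dots+z^{2h}$ to $x$, and replaces $I$ by its subset $I'=\{i:z_i^1>0\}$.

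**Theorem 1.** *Under (7), this deterministic method finds a solution for every $A\in\mathcal A(N,K,W)$. The number of products is*

$$O\Big(\big(301\log N/\log K\big)^{19\log W/\log K}\Big).$$

**Proof:** Consider one pass. Proposition 2 applies with $\mu=W|I|$. For odd $r$ put $a_r=(z^r)^tA^+x^*$. For even $r$, multiply Proposition 2(ii) by $x^*$ and use (4) to get

$$a_{r-1}\le(z^{r+1})^tA^-x^*+L^{r-2}\theta N^2\le a_{r+1}/K+L^{r-2}\theta N^2.$$

The error terms add up to at most $L^H\theta N^2=1/2$. Since $\mathbf 1\le A^+x^*\le W\mathbf 1$, Proposition 2(iii) gives

$$|I'|\le a_1\le K^{-h}W^2L^{4h+1}(2\Gamma)^{2h}|I|+\tfrac12 .$$

As $|I'|$ is an integer, we conclude that

$$|I'|\le2K^{-h}W^2L^{4h+1}(2\Gamma)^{2h}|I|\le K^{-h}W^2\Gamma^{10h}|I|\le|I|/W.$$

Thus $I$ is empty after $L$ passes.

In the pass in which row $i$ leaves $I$, Proposition 2(i) gives $(A^-\mathbf 1)_i\le W\le(A^+z^2)_i+\tau$. In every pass, Proposition 2(ii) gives $A^-z^{r-1}\le A^+z^{r+1}+L^{r-2}\tau\mathbf 1$ for $r=3,5,\dots,H$. Adding these inequalities,

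$$A^-x\le A^+(x-\mathbf 1)+\tau(1+L^2+\dots+L^{2h})\mathbf 1\le A^+(x-\mathbf 1)+\mathbf 1=A^+x.$$

Finally, the method uses $O(L^H)$ products, with $L\le301\log N/\log K$ and $H\le19\log W/\log K$. □

## 4. Trees of triangle inequalities

We describe hard instances as lists of inequalities $\ell(x)\le r(x)$, where $\ell$ and $r$ are linear forms with nonnegative coefficients and no common variable. The *matrix of the list* has the rows $Kr-\ell$. We shall use two immediate facts. If the list is satisfied by a vector with entries in $[1/W,1]$, then its matrix satisfies (4). A $K$-approximate solution for the matrix satisfies $\ell(x)\le K^2r(x)$ for each inequality of the list.

Take integers $B\ge2$ and $h\ge1$, and let $T=B^h$. Let $V_0,\dots,V_T$ be disjoint finite sets, whose elements we call *claims*. Some claims of $V_0$ are designated as *initial*, and one claim $\omega\in V_T$ as *final*. A *block* is an interval $[iB^e,(i+1)B^e]\subset[0,T]$, with integers $i,e\ge0$.

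We use the variable $x_0$, and a variable $d(\alpha,\beta)$ for each block $[s,t]$ and each $\alpha\in V_s$, $\beta\in V_t$. The inequalities are

$$x_0\le d(\alpha,\omega)\qquad(\alpha\text{ initial}), \tag{10}$$

$$d(\alpha_0,\alpha_B)\le\sum_{i=1}^Bd(\alpha_{i-1},\alpha_i). \tag{11}$$

Inequality (11) is imposed for each block $[s,t]$ of length at least $B$, and each choice of $\alpha_i\in V_{s+i(t-s)/B}$, $0\le i\le B$.

**Proposition 3.**

i) *Label each claim as true or false, so that the initial claims are true and $\omega$ is false. Take $0<\eta\le1$. Set $x_0=1$, set $d(\alpha,\beta)=1$ if $\alpha$ is true and $\beta$ is false, and set $d(\alpha,\beta)=\eta$ otherwise. Then (10) and (11) hold.*

ii) *Consider a $K$-approximate solution for the matrix of a list which contains (10) and (11). If $\alpha_t\in V_t$ for $0\le t\le T$, with $\alpha_0$ initial and $\alpha_T=\omega$, then*

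$$x_0\le K^{2h+2}\sum_{t=1}^Td(\alpha_{t-1},\alpha_t). \tag{12}$$

**Proof:** A sequence which starts with a true claim and ends with a false one contains a true claim followed by a false one. This gives (i). For (ii), apply (10), and then apply (11) to all blocks of length $B^h$, $B^{h-1}$, and so on down to $B$. Each of these $h+1$ stages costs a factor $K^2$. □

## 5. A lower bound for product methods

We begin by showing that linear measurements of a Gaussian vector cannot detect a change in coordinates on which they put little weight.

**Proposition 4.** *Let $G$ be a standard Gaussian vector, let $J$ be a set of coordinates, and let $G'$ be obtained by replacing the coordinates in $J$ with a fixed vector $c\in\mathbf R^J$. A procedure makes a bounded number of linear measurements, each chosen as a Borel function of the earlier answers. Let $\Pi$ be the orthogonal projection onto the span of its measurement vectors, and let $\lambda=\sum_{j\in J}\Pi_{jj}$. For $0<\lambda_0\le1/2$, the total variation distance between the laws of the answers on $G$ and on $G'$ is at most*

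$$\mathrm{Prob}_G(\lambda>\lambda_0)+\sqrt{\lambda_0(\|c\|^2+1)/2}.$$

**Proof:** Stop the procedure just before any measurement which would make $\lambda$ exceed $\lambda_0$. It suffices to bound the distance for the stopped procedure by the second term. We may orthonormalize the measurement vectors and drop the redundant ones. By measuring additional independent coordinates, we may also assume that their number is fixed.

Let $y_i$ be the answers, and let $f_i\in\mathbf R^J$ be the restrictions of the measurement vectors to $J$. Put $\bar g=\sum_iy_if_i$ and $\Sigma=\sum_if_if_i^t$, so that $\operatorname{tr}\Sigma\le\lambda_0$. On input $G$, the $y_i$ are independent standard normal variables and $f_i$ depends only on earlier answers. Hence $\mathbf E\bar g=0$ and $\mathbf E\|\bar g\|^2\le\lambda_0$.

Given the answers, the coordinates of $G$ in $J$ have the law $\mathcal N(\bar g,I-\Sigma)$. The vector $G'$ has the law of $G$ conditioned on these coordinates being $c$. For fixed measurement vectors, Bayes' formula shows that the likelihood ratio of the answers on $G'$ to those on $G$ equals the density of $\mathcal N(\bar g,I-\Sigma)$ at $c$, divided by that of $\mathcal N(0,I)$ at $c$. The same formula holds for adaptive vectors, because the conditional law of each answer given the earlier ones is unchanged.

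Since $(I-\Sigma)^{-1}\preceq(1+2\lambda_0)I$, the Kullback–Leibler divergence of the law on $G$ from the law on $G'$ is

$$\tfrac12\mathbf E\big[(c-\bar g)^t(I-\Sigma)^{-1}(c-\bar g)+\log\det(I-\Sigma)-\|c\|^2\big]\le\tfrac12\big[(1+2\lambda_0)(\|c\|^2+\lambda_0)-\|c\|^2\big].$$

This is at most $\lambda_0(\|c\|^2+1)$, and Pinsker's inequality completes the proof. □

We now construct the instances. Let $B\ge2$ be an integer, and assume that

$$K\ge2,\qquad W\ge(KB)^{560},\qquad N\ge W^{2B}. \tag{13}$$

Put $h=\lfloor\log W/(70\log(KB))\rfloor$, $T=B^h$, $D=2B+1$ and $w=D+2$. Choose a prime $q\in[\sqrt W/2,\sqrt W]$. Then

$$h\ge8,\qquad w\le B^3\le T,\qquad q\ge K^{32h}T^{32}. \tag{14}$$

Let $F$ be the field with $q$ elements, and let $\mathcal P$ be the set of polynomials over $F$ of degree at most $D$. For $g\in\mathcal P$ and $k\in F$, let $g*k$ be the polynomial $k+a\,g(a)$ with its term in $a^{D+1}$ deleted. For fixed $g$ and $a\in F$, the map $k\mapsto(g*k)(a)$ is a bijection of $F$.

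For $0\le t<T$, the claims of $V_t$ are the triples $(t,a,v)$ with $a,v\in F$. We take $V_T=\{\omega\}$, and the initial claims are the triples $(0,a,0)$. We add variables $p_t(a,v,v')$ for $1\le t\le T$ and $a,v,v'\in F$. The list consists of (10), (11) and

$$d\big((t-1,a,v),(t,a,v')\big)\le\sum_{v''\ne v'}p_t(a,v,v'')\qquad(1\le t<T), \tag{15}$$

$$d\big((T-1,a,v),\omega\big)\le\sum_{v''}p_T(a,v,v''), \tag{16}$$

$$\sum_{a,k\in F}Z(t,g,k)\,p_t\big(a,g(a),(g*k)(a)\big)\le3Dx_0\qquad(1\le t\le T,\ g\in\mathcal P). \tag{17}$$

Only the coefficients $Z(t,g,k)$ will be unknown to the method. We call $t$ the *level* of such a coefficient. Each level has $q^w$ of them. There are fewer than $2T$ blocks, and fewer than $T$ of length at least $B$. Counting rows and columns, we find that their total number $N_0$ satisfies

$$N_0\le8Tq^{w-1}\le q^{2B+4}\le N. \tag{18}$$

Take independent uniform elements $\kappa_1,\dots,\kappa_T$ of $F$. Put $g_0=0$, $g_t=g_{t-1}*\kappa_t$ and $\iota_t=(t,g_{t-1},\kappa_t)$. For $t\ge w$, the index $\iota_t$ is determined by $\kappa_{t-w+1},\dots,\kappa_t$ and is uniformly distributed on level $t$.

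For $0\le S\le T$ we define a law $\nu_S$ of the pair $(\kappa,Z)$. The coefficients at $\iota_1,\dots,\iota_S$ are equal to $1/q$. Given $\kappa$, all others are independent normal variables with mean $1$ and standard deviation $\sigma=q^{-1/8}$. We call the outcome *regular* if all these normal variables lie in $[1/2,3/2]$. By (14), the probability that it is not regular is at most $2Tq^w\exp(-q^{1/4}/8)\le1/10$. All regular outcomes give matrices with the same sign pattern.

**Proposition 5.**

i) *A regular outcome of $\nu_T$ gives a matrix in $\mathcal A(N,K,W)$.*

ii) *A regular outcome of $\nu_{T-1}$ gives a matrix with no $K$-approximate solution.*

**Proof:** For (i), label $(t,a,v)$ as true when $v=g_t(a)$, and label $\omega$ as false. Take $x_0$ and $d$ from Proposition 3(i), with $\eta=q^{-2}\ge1/W$. Set $p_t(a,g_{t-1}(a),g_t(a))=1$, and give all other variables $p_t$ the value $\eta$. If the left side of (15) or (16) is $1$, then the right side contains a term equal to $1$. So (15) and (16) hold.

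In (17), the variables equal to $\eta$ contribute at most $3/2$. If $g=g_{t-1}$, the variables equal to $1$ are those with $k=\kappa_t$, and they contribute $q\cdot(1/q)=1$. If $g\ne g_{t-1}$, the two polynomials agree at no more than $D$ points, so the variables equal to $1$ contribute at most $3D/2$. In both cases (17) holds.

For (ii), suppose that a $K$-approximate solution exists. For $a\in F$ put $\alpha_t(a)=(t,a,g_t(a))$ if $t<T$, and $\alpha_T(a)=\omega$. Consider the inequalities (15) or (16) for the pairs $\alpha_{t-1}(a),\alpha_t(a)$. Every variable on their right sides has coefficient at least $1/2$ in the inequality (17) for $(t,g_{t-1})$. For $t=T$ this uses the fact that no coefficient of level $T$ was set to $1/q$. Therefore

$$\sum_ad\big(\alpha_{t-1}(a),\alpha_t(a)\big)\le6DK^4x_0\qquad(1\le t\le T).$$

Summing (12) over $a$ and dividing by $x_0$, we get $q\le6DTK^{2h+6}$. This contradicts (14). □

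**Theorem 2.** *Let $B\ge2$ be an integer and assume (13). Suppose that a product method finds a $K$-approximate solution with probability at least $2/3$ for every matrix of Proposition 5(i). Then its worst-case number of products is at least*

$$W^{\log B/(280\log(KB))}.$$

*In particular, this is a lower bound for $Q(N,K,W)$.*

**Proof:** Let the method use at most $R-1$ products, and suppose that $Rw\le T-1$. Each product consists of at most $N_0$ affine functions of $Z$. On outcomes which are not regular, we answer by the same affine formulae. We add a last round, which evaluates $(KA^+-A^-)x$ at the output $x$, and we *accept* if $x\ge0$, $x_0>0$ and this vector is nonnegative.

By Proposition 5, the probability of acceptance is at least $3/5$ under $\nu_T$ and at most $1/10$ under $\nu_{T-1}$. Fix a random seed for which the difference is at least $1/2$.

Let $\mathcal L_r^S$ be the joint law, under $\nu_S$, of the whole sequence $\kappa$ and the answers of the first $r$ rounds. Let $\Delta_r$ be the largest total variation distance between $\mathcal L_r^S$ and $\mathcal L_r^{rw}$ for $rw\le S\le T$. Then $\Delta_0=0$. We claim that

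$$\Delta_r\le\Delta_{r-1}+9T^2q^{-1/8}\qquad(1\le r\le R). \tag{19}$$

Restrict the measurement vectors of the first $r$ rounds to the levels above $rw$, and let $\Pi$ be the orthogonal projection onto the span of these restrictions. Put

$$\lambda^*=\sum_{t>rw}\Pi_{\iota_t\iota_t}.$$

This is a function of $\kappa$ and of the answers of the first $r-1$ rounds.

Under $\nu_{(r-1)w}$, the array $Z$ is independent of the elements $\kappa_t$ with $t>(r-1)w$. Hence each $\iota_t$ with $t>rw$ is uniform on its level and independent of $\Pi$. By (18),

$$\mathbf E\lambda^*=q^{-w}\,\mathbf E\operatorname{tr}\Pi\le rN_0q^{-w}\le8T^2/q.$$

Take $\lambda_0=q^{-1/2}$. By Markov's inequality and the definition of $\Delta_{r-1}$, the probability that $\lambda^*>\lambda_0$ under $\nu_{rw}$ is at most $\Delta_{r-1}+8T^2q^{-1/2}$.

Now fix $S\ge rw$, and condition on $\kappa$ and on the coefficients of levels at most $rw$. These have the same law under $\nu_{rw}$ and $\nu_S$. Apply Proposition 4 to the remaining coefficients, normalized as $(Z-1)/\sigma$, with $J=\{\iota_t:rw<t\le S\}$. Here $\lambda\le\lambda^*$ and $\|c\|^2\le T/\sigma^2$. Averaging over the conditioning, we obtain

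$$\Delta_r\le\Delta_{r-1}+8T^2q^{-1/2}+T^{1/2}q^{-1/8},$$

which implies (19).

By (19) and (14), $\Delta_R\le9T^3q^{-1/8}\le9/T<1/10$. So the distance between $\mathcal L_R^T$ and $\mathcal L_R^{T-1}$ is less than $1/5$, a contradiction. We conclude that $Rw\ge T$, and therefore $R-1\ge B^{h-3}-1\ge B^{h/2}$. The result follows because $h\ge\log W/(140\log(KB))$. □

The proof remains valid if each product is replaced by $N_0$ arbitrary linear functions of the entries of $A$.

**Corollary 1.**

i) *Formula (5) holds, with absolute constants, whenever $K\ge2$ and $(K\log N)^{560}\le W\le\exp\sqrt{\log N}$.*

ii) *If $K\ge2$ and $N\ge(2K)^{2240}$, then $Q(N,K,N)\ge N^{1/(1120\log_2(2K))}$.*

**Proof:** For the lower bound in (i), take $B=\lfloor\sqrt{\log N}/2\rfloor$. The hypothesis forces $\sqrt{\log N}\ge560\log2$. Hence $(\log N)^{1/4}\le B\le\log N$ and (13) holds, so Theorem 2 applies.

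For the upper bound, use Theorem 1 if $K\ge(301\log N)^{16}$. Otherwise $\log(K\log N)=O(\log\log N)$, and Proposition 1 gives $\log Q=O(\log W)$, as required.

For (ii), apply Theorem 2 with $B=2$ and $W=N^{1/4}$. □

## 6. Other kinds of access to the matrix

Some scaling rules use quantities which are not linear in the entries, such as the largest modulus in a row. Theorem 2 does not cover them. We give two further applications of Proposition 3 which do.

The first concerns *sweeping methods*. Such a method reads the rows of $A$ repeatedly, in the order in which they are given. It may perform any randomized computation, but it keeps only a limited number of bits from one row to the next.

We use the hidden-pointer chasing theorem of Assadi, Chen and Khanna [3]. Let $\mathcal U$ be a set with $M$ elements. For each $g\in\mathcal U$, player $i\in\{1,2,3,4\}$ holds a set $S_g^i\subset\mathcal U$, and both $S_g^1\cap S_g^2$ and $S_g^3\cap S_g^4$ are singletons. Starting from a fixed $g_0$, let $g_t$ be the element of $S^1_{g_{t-1}}\cap S^2_{g_{t-1}}$ for odd $t$, and of $S^3_{g_{t-1}}\cap S^4_{g_{t-1}}$ for even $t$. Players 3 and 4 communicate in odd phases, and players 1 and 2 in even phases. A phase ends with a message to the other pair. The theorem states that a randomized protocol with $T$ phases which finds $g_T$ with constant probability must exchange $\Omega(M^2/T^2)$ bits.

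**Theorem 3.** *For each $K\ge2$ there is $c_K>0$ such that the following holds for infinitely many $N$. Suppose that a sweeping method with $N^{3/2}$ bits of memory distinguishes, with probability at least $2/3$, the matrices of $\mathcal A(N,K,N)$ from those which have no $K$-approximate solution. Then it needs at least $N^{c_K}$ sweeps.*

**Proof:** Let $B=2$ and $T=2^h$, with $h$ large. Take a prime $q$ with $40TK^{2h+6}<q\le80TK^{2h+6}$. Let $\mathcal U$ be the set of polynomials of degree at most $19$ over the field $F$ with $q$ elements, so that $M=q^{20}$, and let $g_0=0$. Fix a nonempty set $Y\subset\mathcal U$.

We use the claims of Section 5, and variables $p_t(a,v,g')$ with $a,v\in F$ and $g'\in\mathcal U$. To (10) and (11) we add

$$d\big((t-1,a,v),(t,a,v')\big)\le\sum_{g':\,g'(a)\ne v'}p_t(a,v,g')\qquad(1\le t<T),$$

$$d\big((T-1,a,v),\omega\big)\le\sum_{g'\in Y}p_T(a,v,g'),$$

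$$\sum_{a\in F}\ \sum_{g'\notin S_g^i}p_t(a,g(a),g')\le20x_0\qquad(1\le t\le T,\ g\in\mathcal U). \tag{20}$$

In (20), $i\in\{1,2\}$ for odd $t$ and $i\in\{3,4\}$ for even $t$. There are at most $N=q^{23}$ rows and columns in all.

Suppose that $g_T\in Y$. Label the claims as in Proposition 5, and use Proposition 3(i) with $\eta=q^{-21}$. Set $p_t(a,g_{t-1}(a),g_t)=1$, and give the other variables $p_t$ the value $\eta$. In (20), the variables equal to $\eta$ contribute at most $1$. There are no variables equal to $1$ if $g=g_{t-1}$, and at most $19$ otherwise. The other inequalities hold as before, so the matrix belongs to $\mathcal A(N,K,N)$.

Suppose that $g_T\notin Y$ and that a $K$-approximate solution exists. Each $g'\ne g_t$ lies outside one of the two sets which define $g_t$. Adding the two inequalities (20) for $g=g_{t-1}$, we get $\sum_ad(\alpha_{t-1}(a),\alpha_t(a))\le40K^4x_0$, with $\alpha_t(a)$ as in Proposition 5. Then (12) gives $q\le40TK^{2h+6}$, a contradiction.

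Each row is either fixed or known to a single player. List the fixed rows first, and then those of players 3, 4, 1 and 2. The players can simulate one sweep in two phases, by passing on the memory four times. Running $O(\log^2M)$ copies simultaneously, with one set $Y$ for each binary digit of $g_T$ and with majority votes, they find $g_T$ with probability at least $2/3$.

With at most $T/4$ sweeps, this takes fewer than $T$ phases and $O(Tq^{34.5}\log^2q)=o(M^2/T^2)$ bits, contrary to [3]. Since $\log N=O(h\log K)$, the result follows. □

The second application puts no restriction on the access to $A$. Recall that uniform circuits of polylogarithmic depth, and in particular NC algorithms, can be simulated in polylogarithmic space [4].

**Theorem 4.** *Fix $\delta\in(0,1)$. For an integer $m\times n$ matrix with entries of modulus at most $N=m+n$, put $K=\exp((\log N)^{1-\delta})$. Suppose that a deterministic algorithm using polylogarithmic space distinguishes such matrices in $\mathcal A(N,K,N)$ from those which have no $K$-approximate solution. Then every problem in P can be solved in polylogarithmic space, and PSPACE = EXP. The same holds for each fixed $K\ge2$.*

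**Proof:** We reduce from the circuit value problem, which is complete for P [11]. Index the gates by $\{0,1\}^k$, and assume that each is a constant or the NAND of two earlier gates. Starting from $s^0=0$, the values of all gates are obtained after $2^k$ iterations of

$$s^j(z)=c(z)-\sum_{u,u'\in\{0,1\}^k}\Omega(z,u,u')\,s^{j-1}(u)\,s^{j-1}(u'). \tag{21}$$

Here $c(z)$ is the value of a constant gate and is $1$ for a NAND gate, while $\Omega(z,u,u')$ indicates that $z$ is a NAND gate with inputs $(u,u')$. Over a prime field $F$ with $q$ elements, identity (21) also holds for the multilinear extensions of these functions.

Following [8], we split each iteration into $2k+2$ steps. We obtain polynomials $f_0=0,f_1,f_2,\dots$, each with at most $3k$ variables and total degree at most $D=5k$. For each point $a$ in the domain of $f_t$ there are an affine map $\ell_{t,a}$ from $F$ to the domain of $f_{t-1}$, and a rule $\psi_{t,a}$, such that $f_t(a)=\psi_{t,a}(f_{t-1}\circ\ell_{t,a})$. The steps are as follows.

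1. Form $\Omega(z,u,u')s^{j-1}(u)s^{j-1}(u')$, with $\ell(r)=u+r(u'-u)$ and $\psi(g)=\Omega(z,u,u')g(0)g(1)$.
2. Sum the last variable over $\{0,1\}$, with $\ell(r)=(a,r)$ and $\psi(g)=g(0)+g(1)$. This is done $2k$ times.
3. Form $s^j(z)$, with $\ell(r)=z$ and $\psi(g)=c(z)-g(0)$.

Add steps with $\ell(r)=a$ and $\psi(g)=g(0)$ until the number of steps is $T=2^h$, where $h=O(k)$.

Take an integer $e$ with $e/(e+2)>1-\delta$, and put $K_0=2^{k^e}$. Let $q$ be the least prime above $(D+1)TK_0^{2h+4}$. The claims of $V_t$ are the triples $(t,a,v)$, with $a$ in the domain of $f_t$ and $v\in F$. Such a claim is true if $f_t(a)=v$. The initial claims are the triples $(0,a,0)$, and $\omega=(T,o,0)$, where $o$ is the output gate.

To (10) and (11), with $B=2$, we add

$$\sum_{r\in F}d\big((t-1,\ell_{t,a}(r),g(r)),\,(t,a,\psi_{t,a}(g))\big)\le(D+1)x_0 \tag{22}$$

for all $t\ge1$, all $a$, and all polynomials $g$ of degree at most $D$. We form the matrix of this list with $K_0$ in place of $K$.

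If the circuit outputs $1$, then $\omega$ is false. Use Proposition 3(i) with $\eta=1/q$. If $g=f_{t-1}\circ\ell_{t,a}$, the second claim in (22) is true. Otherwise the first claim is true for at most $D$ values of $r$. In both cases (22) holds. So the matrix belongs to $\mathcal A(N,K_0,q)$.

If the circuit outputs $0$, then $\omega$ is true. Put $a_T=o$ and $a_{t-1}=\ell_{t,a_t}(r_t)$, with independent uniform $r_t\in F$, and let $\alpha_t=(t,a_t,f_t(a_t))$. Suppose that a $K_0$-approximate solution exists. Conditioning on $a_t$ and using (22) with $g=f_{t-1}\circ\ell_{t,a_t}$, we get

$$\mathbf E\,d(\alpha_{t-1},\alpha_t)\le K_0^2(D+1)x_0/q.$$

Taking expectations in (12) gives $q\le(D+1)TK_0^{2h+4}$, a contradiction.

The entries of the matrix are integers of modulus at most $q\le N$. Moreover $\log N=O(k\log q)=O(k^{e+2})$, so $K\le K_0$ for large $k$, and both conclusions hold with $K$ in place of $K_0$. Each entry can be computed from the circuit in space polynomial in $k$. Recomputing entries when they are needed, the assumed algorithm evaluates the circuit in space polynomial in $k$. This proves the statement on P, and PSPACE = EXP follows by padding. □

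## 7. An application to linear programming

We return to problem (1). One iteration of either code of [9] uses a bounded number of products, dynamic scaling included. Indeed, the vectors (2) are products with $|A|$ and $|A|^t$. The row and column means of the second scaling phase are obtained from two more such products and the sign pattern, and the stepsize search needs no products. The next result therefore applies to both codes, and to any modification of their scaling rule which uses the same kind of information.

**Corollary 2.** *For each $\rho\in(0,1)$ there is $c_\rho>0$ with the following property. Consider a method for (1) which knows $b$, $c$ and the sign pattern of $A$, and which otherwise accesses $A$ through a bounded number of products with $A$, $|A|$ and their transposes per iteration. For all large $N$ there is a problem (1), with $c=0$ and at most $N$ rows and columns in all, such that:*

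i) *all nonzero data have modulus in $[1/N,N]$;*

ii) *for some diagonal matrix $X$ with diagonal entries in $[1/N,N]$, the point $\mathbf 1$ is optimal for the problem with matrix $AX$, and $AX\mathbf 1-b\ge\rho\,(|b|+|A|X\mathbf 1)$;*

iii) *with probability at least $1/3$, none of the first $N^{c_\rho}$ iterates is a point $x\ge0$ with $e_P(x)\le\rho$.*

**Proof:** Take $K=\max\{2,(1+\rho)/(1-\rho)\}$, $B=2$ and $W=N^{1/4}$. In the matrices of Proposition 5(i), set $x_0=1$ and move column $0$ to the right-hand side. That column does not depend on $Z$, so knowing $b$ gives no information. The nonzero entries have modulus between $1/q$ and $3DK\le q$, which gives (i). The vector constructed in Proposition 5(i), together with (6), gives (ii).

By (6), if $x\ge0$ and $e_P(x)\le\rho$ (with $0/0=0$), then $(1,x)$ is a $K$-approximate solution. The method can test each iterate with two more products and return the first one which passes. Item (iii) now follows from Theorem 2. □

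These are asymptotic worst-case statements, and we have not optimized the constants. They do not conflict with the benefit of scaling observed in [9] on the Netlib problems. They show that a guarantee with polylogarithmic dependence on the size and on the unknown units requires either a large margin, as in Theorem 1, or further structure, such as nonnegativity of the data.

One quantitative gap remains outside the range of (5). When $W=N$, $K$ satisfies (7) and $r=\log N/\log K$ is large, our bounds place $Q(N,K,N)$ between $2^{\Omega(r)}$ and $r^{O(r)}$. We do not know which is closer to the truth.
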